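# The cost of a reliable choice of the number of moments in Multilevel Monte Carlo density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bierig and Chernov asked how to choose the number of moments in Multilevel Monte Carlo density estimation when the smoothness is unknown. We consider methods that guarantee a Kullback-Leibler tolerance, with fixed confidence, on a given ball of log-densities in $H^s(-1,1)$, $s>1$. We determine, up to logarithmic factors, their least possible sampling cost on smoother densities. The levels are only assumed to converge in mean square at a known rate $\beta$, with cost rate $\gamma$. If $\beta\le\gamma$, extra smoothness does not lower the cost exponent, even for the uniform density with exact levels. If $\beta>\gamma$, the gain saturates at a smoothness of at most $2s$. In this case we find the optimal exponent both for methods that adapt sample sizes and for methods that may also refine individual samples. For sufficiently smooth densities the second exponent is strictly smaller.

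*Keywords:* Multilevel Monte Carlo method, Maximum Entropy method, unknown smoothness, stopping rules, lower bounds, selective refinement

## 1. Introduction

The Multilevel Monte Carlo (MLMC) method [1, 2] estimates statistics of a random variable $X$ from coupled approximations $X_\ell$ of increasing accuracy and cost. It has been applied to distribution functions and densities in [3, 4]. Bierig and Chernov [5] combined it with the Maximum Entropy method, building on [6]. Suppose that level $\ell$ has mean square error $N_\ell^{-\beta}$ and cost $N_\ell^\gamma$, and put $\theta:=\gamma/\beta$. For a log-density in $H^s$, their method reaches the Kullback-Leibler tolerance $\varepsilon$ with the cost exponent $\max\{1,\theta\}(1+\frac{\delta+1}{2s})$, where $\delta=5$ is always admissible. For an analytic log-density the exponent drops to $\max\{1,\theta\}$.

These bounds require a number of moments tuned to the smoothness. Its choice for unknown smoothness is posed as an open question in [5, Section 6], with the suggestion to begin with few moments and add more as needed. The adaptive algorithm of [7] also takes the smoothness as given.

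This article determines how much any such strategy can gain if it must still meet the tolerance. We require the guarantee under a known minimal smoothness $s>1$ and ask for the cost when the smoothness is in fact $t\ge s$. The benchmark, attained when $t$ is known, is the exponent

$$\kappa(t):=\max\{1,\theta\}+\frac{1+2\theta}{2t}. \tag{1}$$

For $\theta\ge1$ we show that the optimal exponent is $\kappa(s)$, whatever $t$ is. For $\theta<1$ the answer depends on how samples are drawn. If the levels of each sample are fixed before it is drawn, as in the usual MLMC method, the optimal exponent is $\max\{\kappa(t),\chi^{\rm st}\}$ with

$$\chi^{\rm st}:=1+\frac{2\theta+\max\{\frac12,\theta\}}{2s}. \tag{2}$$

If a sample may be refined after its coarse values have been seen, it is $\max\{\kappa(t),\chi\}$ with

$$\chi:=\max\Big\{1+\frac{1+2\theta}{4s},\ \ 1+\frac\theta s,\ \ \frac{1+\theta}2+\frac{1+5\theta}{4s}\Big\}. \tag{3}$$

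Here $\kappa(2s)\le\chi<\chi^{\rm st}<\kappa(s)$. Thus refining individual samples does not improve the exponent of computing a density, but it does improve the exponent of verifying it.

The closest earlier results concern exact samples or Gaussian observations. There, $L^2$ confidence balls that are valid at smoothness $s$ can adapt precisely up to smoothness $2s$ [8, 9, 10], because of the minimax rate of testing [11]. This corresponds to the limit $\theta\to0$ above. From this theory we take the reduction to testing and the quadratic test statistic; for their use in stopping rules see [12]. Pointwise density estimation from one level of perturbed samples is studied in [13]. The benchmark (1) follows from standard arguments. Our contribution is the case $t>s$.

The test that attains (3) combines three known ideas:

- selective refinement, developed for probabilities in [14, 15];
- randomized truncation of the telescoping sum [16];
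- Levin's strategy of inspecting many locations roughly and a few accurately [17].

Conditional sampling is also known to speed up the testing of discrete distributions [18]. The difficulty here is that the location of a sample is known only approximately, and its error may be concentrated in unknown regions.

The paper is organized as follows. Section 2 describes the model and a family of local moments. Section 3 contains the lower bounds. In Section 4 we construct algorithms that match them. Section 5 discusses the consequences.

Throughout, $\varepsilon$ is sufficiently small and $\Lambda:=\ln(1/\varepsilon)$. We write $f\lesssim g$ if $f\le Cg$, where $C$ depends only on the fixed parameters of Section 2.1, and $f\sim g$ if also $g\lesssim f$. The notation $f\lessapprox g$ means $f\lesssim\Lambda^Cg$. The symbols $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ denote the Euclidean, maximum and $L^2$ norms.

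## 2. Preliminaries

### 2.1. Multilevel sampling and reliable algorithms

Fix $s>1$, constants $B,\beta,\gamma>0$ and $p\in(0,\frac18]$. Fix also a positive sequence $N_\ell$ with $1<c\le N_{\ell+1}/N_\ell\le\bar c$, and put $h_\ell:=N_\ell^{-\beta/2}$. A *problem* is the joint law of random variables $X,X_1,X_2,\dots$ with values in $I:=[-1,1]$.

**Assumption 1.** *The variable $X$ has a density $\rho$ with $\|\ln(2\rho)\|_{H^s(I)}\le B$.*

**Assumption 2.** *For all $\ell$ we have $\mathbb E[(X-X_\ell)^2]\le h_\ell^2$. One evaluation of $X_\ell$ costs $N_\ell^\gamma=h_\ell^{-2\theta}$.*

The error bound is condition (23) of [5], which implies the moment condition used there [5, Proposition 1]. Let $\mathcal F_s$ be the class of problems satisfying both assumptions. For $t\ge s$ and a fixed $B'>0$, let $\mathcal F_{s,t}$ be the subclass with $\|\ln(2\rho)\|_{H^t(I)}\le B'$.

An *algorithm* has access to independent copies $(X^n_\ell)_{\ell\ge1}$, $n\in\mathbb N$, of the hierarchy, called samples. It requests values $X_\ell^n$ one at a time, depending on earlier answers and on its own random numbers. It then stops and returns a density $\tilde\rho$. As in [5], only evaluations are charged.

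The algorithm is *standard* if, before it first inspects a sample, it commits to the set of levels at which that sample is evaluated. This includes all MLMC methods that adapt only the moments, the number of levels and the sample sizes.

**Definition 1.** An algorithm is *reliable* if $\mathbb P(D_{\rm KL}(\rho\|\tilde\rho)\le\varepsilon)\ge1-p$ for every problem in $\mathcal F_s$. Let $\mathcal C(\varepsilon,t)$ be the infimum of all $T$ such that some reliable algorithm has, on every problem in $\mathcal F_{s,t}$, cost at most $T$ with probability at least $1-p$. Define $\mathcal C^{\rm st}(\varepsilon,t)$ in the same way for standard algorithms.

### 2.2. Local moments

Fix an integer $q\ge2s$. For $R\in\mathbb N$, split $I$ into disjoint cells $I_1,\dots,I_R$ of length $2/R$ with midpoints $x_i$. Define

$$\Phi_i(x):=(1-z^2)(1,z,\dots,z^{q-1}),\qquad z=R(x-x_i),\quad x\in I_i,$$

and $\Phi_i:=0$ outside $I_i$. Put $\Phi:=(\Phi_1,\dots,\Phi_R)$ and $\mu(f):=\int_I\Phi f$. For $y\in\mathbb R^{qR}$, the part belonging to cell $i$ is $y_i\in\mathbb R^q$. Clearly

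$$|\Phi_i(x)-\Phi_i(x')|\lesssim\min\{1,R|x-x'|\}\,\big(1_{I_i}(x)+1_{I_i}(x')\big). \tag{4}$$

Let $Qy$ be the piecewise polynomial of degree less than $q$ with $\mu(Qy)=y$. On each cell, $Q\mu$ is an $L^2$-bounded projection onto these polynomials. Scaling and the Bramble-Hilbert lemma [19] therefore give, for $0<t\le q$,

$$\|Qy\|^2\lesssim R|y|^2,\qquad R|\mu(f)|^2\lesssim\|f\|^2,\qquad\|f-Q\mu(f)\|\lesssim R^{-t}\|f\|_{H^t}. \tag{5}$$

Since $H^s(I)$ is a Banach algebra, Assumption 1 implies $\rho\ge c_1>0$ and $\|\rho\|_{H^s}\le B_1$, with constants depending only on $s$ and $B$. Let $\mathcal K$ be the set of all densities with these two properties. It is closed and convex in $L^2$. For $f\in\mathcal K$,

$$D_{\rm KL}(\rho\|f)\le\int_I\frac{(\rho-f)^2}f\lesssim\|\rho-f\|^2\lesssim R|\mu(\rho-f)|^2+R^{-2s}. \tag{6}$$

The next lemma compensates for the fact that $X_\ell$ need not have a density.

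**Lemma 1.** *Let $Y,Y'$ take values in $I$, with $\mathbb P(Y\in I_i)\lesssim1/R$ for all $i$. Put $\Delta:=R|Y-Y'|$ and $e_i:=\mathbb E[\Delta^2(1_{I_i}(Y)+1_{I_i}(Y'))]$. Then*

$$\mathbb E[\Delta\,1_{I_i}(Y)]+\mathbb E[\min\{1,\Delta\}1_{I_i}(Y')]\lesssim\sqrt{e_i/R}.$$

*Proof.* The first term is bounded by the Cauchy-Schwarz inequality. In the second, write $\min\{1,\Delta\}=\Delta\min\{1,\Delta^{-1}\}$. If $Y'\in I_i$, then $\Delta\ge R\operatorname{dist}(Y,I_i)$. Summing over the cells that may contain $Y$ gives $\mathbb E\min\{1,(R\operatorname{dist}(Y,I_i))^{-2}\}\lesssim1/R$. Apply the Cauchy-Schwarz inequality again. □

**Lemma 2.** *Let $y,y'$ be iid random vectors with mean $b$, such that $\operatorname{Var}\langle z,y\rangle\le\sum_i|z_i|^2S_i$ for all $z$. Put $\sigma^2:=(\sum_iS_i^2)^{1/2}$. Then $\langle y,y'\rangle$ has mean $|b|^2$ and variance at most $2\sigma^2|b|^2+q\sigma^4$.*

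*Proof.* The mean follows from independence. The variance equals $2\operatorname{Var}\langle b,y\rangle+\mathbb E\langle y-b,y'-b\rangle^2$. Conditioning on $y$ bounds the last term by $\sum_iS_i\mathbb E|y_i-b_i|^2\le q\sigma^4$. □

## 3. Lower bounds for the cost

Fix a nonzero odd function $\psi\in C_c^\infty(-1,1)$ with $|\psi|\le1$, and put $\psi_i(x):=\psi(R(x-x_i))$. With $a:=c_0R^{-s}$ and $\bar a:=a\sqrt R$, consider the densities

$$\rho^{(i)}:=\tfrac12(1+\bar a\psi_i),\qquad\rho_\xi:=\tfrac12\Big(1+a\sum_i\xi_i\psi_i\Big),\quad\xi\in\{-1,1\}^R. \tag{7}$$

The perturbations have $H^s$ norm $O(c_0)$, by scaling for integer orders and interpolation otherwise. Hence Assumption 1 holds, and $\bar a\le\frac12$, for a small constant $c_0$.

Each density in (7) has Hellinger distance $\gtrsim R^{-s}$ from the uniform density $\rho_0$. Choose $R\sim\varepsilon^{-1/(2s)}$ so that this distance exceeds $2\sqrt\varepsilon$. Since $D_{\rm KL}(\rho\|f)\ge\|\sqrt\rho-\sqrt f\|^2$, no output meets the tolerance both for $\rho_0$ and for a density in (7).

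In Lemmas 3 and 4 we consider a reliable algorithm whose cost is at most $T$ with probability at least $1-p$ on every problem in $\mathcal F_s$ with density $\rho_0$. Let $E$ be the event that the cost is at most $T$ and $D_{\rm KL}(\rho_0\|\tilde\rho)\le\varepsilon$. For problems in $\mathcal F_s$ we then have

$$\mathbb P(E)\ge\tfrac34\ \text{ if }\rho=\rho_0,\qquad\mathbb P(E)\le\tfrac18\ \text{ if $\rho$ is one of (7)}. \tag{8}$$

### 3.1. Rare discretization errors

**Lemma 3.** *It holds that $T\gtrsim R^{1+(2s+2)\theta}$ and $T\gtrsim R^{2\theta+(s+1/2)(1+\theta)}$. For this, the cost bound is needed only on the problem where $X$ is uniform and $X_\ell=X$ for all $\ell$.*

*Proof.* Let $Y$ be uniform on $I$. The reference problem is $X=X_\ell=Y$. For each $i$ we couple $Y$ with a variable $Y^{(i)}$ of density $\rho^{(i)}$ so that

$$\mathbb E[(Y^{(i)}-Y)^2]\le h^2,\qquad\mathbb P(Y^{(i)}\ne Y\mid Y)\le\lambda\,1_{I_i}(Y).$$

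Two couplings will be used.

- The increasing rearrangement moves only points of $I_i$, and moves them by $O(\bar a/R)$. It gives $\lambda=1$ and $h^2\sim\bar a^2R^{-3}$.
- Alternatively, with probability $\bar a\max\{-\psi_i(Y),0\}$, replace $Y$ by an independent point with density proportional to $\max\{\psi_i,0\}$. This gives $\lambda=\bar a$ and $h^2\sim\bar aR^{-3}$.

Define problem $i$ by $X=Y^{(i)}$, with $X_\ell=Y$ if $h_\ell\ge h$ and $X_\ell=X$ otherwise. It belongs to $\mathcal F_s$.

Run the algorithm on the reference problem. On $E$, at most $Th^{2\theta}$ samples are evaluated at a level with $h_\ell<h$. Now choose $i$ uniformly, and draw the random numbers of the coupling independently of this run. Each of these samples is changed with conditional probability at most $\lambda/R$. If none is changed, the run on problem $i$ is identical. Thus (8) implies

$$\tfrac18\ge\tfrac34\big(1-Th^{2\theta}\lambda/R\big).$$

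Hence $T\gtrsim R\lambda^{-1}h^{-2\theta}$. Inserting the two couplings proves the assertion. □

### 3.2. Rounded samples

**Lemma 4.** *It holds that $T\gtrsim R^{2s+2\theta}$ and $T\gtrsim\Lambda^{-1/2}R^{2s+1/2+\theta}$. For a standard algorithm, also $T\gtrsim\Lambda^{-1/2}R^{2s+1/2+2\theta}$ and $T\gtrsim R^{2s+3\theta}$.*

*Proof.* If $h_\ell\ge1/R$, let $X_\ell$ be the midpoint of the cell containing $X$. On the remaining levels, called fine, let $X_\ell=X$. Assumption 2 holds. Stop the algorithm before its cost exceeds $T$. It then inspects at most $n_0\sim T$ samples, and at most $n_1:=TR^{-2\theta}$ of them on fine levels. Let $P_\xi$ and $P_0$ be the laws of its transcript under $\rho_\xi$ and $\rho_0$.

Under all these laws, the cells of the inspected samples are iid and uniform. The first fine request for a sample in cell $i$ also reveals its position $z=R(X-x_i)$. Under $P_\xi$ this position has density $\frac12(1+a\xi_i\psi)$. The chain rule gives

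$$D_{\rm KL}(P_\xi\|P_0)\le n_1a^2. \tag{9}$$

By (8) and Pinsker's inequality, the left side is at least $\frac12$. Hence $n_1\gtrsim R^{2s}$, which is the first bound.

Put $n_*:=2n_0/R$. By the Chernoff bound, with probability $1-o(1)$ no cell delivers more than $n_*$ positions. Stop the algorithm also before this happens. Let $\bar P$ be the average over $\xi$ of the resulting laws. Then (8) still gives $D_{\rm KL}(\bar P\|P_0)\ge\frac12$.

We may generate the positions in advance, as a list $z_{i,1},z_{i,2},\dots$ for each cell that is iid given $\xi$ and is read in order. Under $\bar P$ the signs remain independent given the transcript. After $n$ positions from cell $i$, the conditional mean of $\xi_i$ is $\tanh(\lambda_{i,n}/2)$, where

$$\lambda_{i,n}:=\sum_{m\le n}\ln\frac{1+a\psi(z_{i,m})}{1-a\psi(z_{i,m})}.$$

The next position from this cell has conditional density $\frac12(1+a\tanh(\lambda_{i,n}/2)\psi)$. However the cells are selected, the chain rule therefore gives

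$$D_{\rm KL}(\bar P\|P_0)\le n_1a^2\,\mathbb E\max_{i\le R,\ n\le n_*}\min\{1,\lambda_{i,n}^2\}\lesssim n_1n_*a^4\Lambda. \tag{10}$$

The last step is trivial if $n_*a^2>1$. Otherwise it follows from Hoeffding's inequality and a union bound, because the summands of $\lambda_{i,n}$ are $O(a)$ and, given $\xi$, have mean $O(a^2)$. Thus $n_0n_1\gtrsim R^{4s+1}/\Lambda$, which is the second bound.

For a standard algorithm, the cells of the finely evaluated samples are themselves iid and uniform. We can then take $n_*=2n_1/R$ in (10), and the third bound follows.

For the last bound, let $X_\ell=x_1$ if $X\in I_1$ and $h_\ell^2\ge R^{-3}$, and let $X_\ell=X$ otherwise. Compare $\rho_0$ with $\rho^{(1)}$. Assumption 2 holds for both. A sample committed only to levels with $h_\ell^2\ge R^{-3}$ yields observations with the same law in both cases. Any other sample costs at least $R^{3\theta}$ and contributes at most $D_{\rm KL}(\rho^{(1)}\|\rho_0)\lesssim R^{-2s}$ to the divergence of the transcripts. By (8), $TR^{-3\theta-2s}\gtrsim1$. □

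**Theorem 1.** *Let $t\ge s$. If $\theta\ge1$, then $\mathcal C(\varepsilon,t)\gtrsim\varepsilon^{-\kappa(s)}$. If $\theta<1$, then*

$$\mathcal C(\varepsilon,t)\gtrsim\varepsilon^{-\kappa(t)}+\Lambda^{-1/2}\varepsilon^{-\chi},\qquad\mathcal C^{\rm st}(\varepsilon,t)\gtrsim\varepsilon^{-\kappa(t)}+\Lambda^{-1/2}\varepsilon^{-\chi^{\rm st}}.$$

*Proof.* Problems in $\mathcal F_s$ with uniform density belong to $\mathcal F_{s,t}$. So Lemmas 3 and 4 give all terms except $\varepsilon^{-\kappa(t)}$.

For this term, use $\rho_\xi$ with $a=c_0R^{-t}$ and the first hierarchy in the proof of Lemma 4. These problems lie in $\mathcal F_{s,t}$. By the Varshamov-Gilbert bound [20], there are $2^{R/8}$ sign vectors whose densities have mutual Hellinger distances $\gtrsim R^{-t}$. Choose $R\sim\varepsilon^{-1/(2t)}$ so that these distances exceed $2\sqrt\varepsilon$. The algorithm, stopped at cost $T$, identifies each of these vectors with probability at least $\frac34$. Fano's inequality and (9) give $n_1a^2\gtrsim R$, that is, $T\gtrsim R^{2t+1+2\theta}$. □

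## 4. Accuracy and cost of reliable estimators

Throughout this section, Assumptions 1 and 2 hold and $r_\ell:=Rh_\ell$. Level $\ell$ then costs $(R/r_\ell)^{2\theta}$.

### 4.1. Estimators with a fixed number of moments

Let $\ell_0$ be the first level with $r_\ell\le1$, so that $r_{\ell_0}\sim1$. With independent sample averages $E_{M_\ell}$, put

$$\tilde\mu:=E_{M_{\ell_0}}[\Phi(X_{\ell_0})]+\sum_{\ell=\ell_0+1}^LE_{M_\ell}[\Phi(X_\ell)-\Phi(X_{\ell-1})]. \tag{11}$$

**Lemma 5.** *We have $|\mathbb E\Phi(X_L)-\mu(\rho)|^2\lesssim r_L^2/R$. Moreover, $\operatorname{Var}\langle z,\tilde\mu\rangle\le\sum_i|z_i|^2S_i$ for all $z$, where*

$$\sum_iS_i\lesssim\sum_{\ell=\ell_0}^L\frac{r_\ell^2}{M_\ell},\qquad\Big(\sum_iS_i^2\Big)^{1/2}\lesssim\sum_{\ell=\ell_0}^L\frac{\min\{r_\ell^2,r_\ell R^{-1/2}\}}{M_\ell}.$$

*Proof.* Apply Lemma 1 to $X$ and $X_\ell$. Here $\sum_ie_i\le2r_\ell^2$. By (4), $\mathbb E|\Phi_i(X)-\Phi_i(X_\ell)|\lesssim\sqrt{e_i/R}$, which gives the bias bound. Likewise,

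$$V_{\ell,i}:=\mathbb E|\Phi_i(X)-\Phi_i(X_\ell)|^2\lesssim\min\{e_i,\sqrt{e_i/R}\}.$$

Each vector averaged in (11) involves at most two cells. So we can take

$$S_i\sim\frac{R^{-1}+V_{\ell_0,i}}{M_{\ell_0}}+\sum_{\ell=\ell_0+1}^L\frac{V_{\ell,i}+V_{\ell-1,i}}{M_\ell}.$$

Both estimates follow from the triangle inequality. □

Put $\varepsilon':=\varepsilon\Lambda^{-9}$. Let $L$ be the first level with $r_L^2\le\varepsilon'$, and let $M_\ell=\lceil LRr_\ell^2/\varepsilon'\rceil$. Define the *candidate* $f_R$ as the $L^2$ projection of $Q\tilde\mu$ onto $\mathcal K$. By (5) and Lemma 5, on $\mathcal F_{s,t}$ with $t\le q$ and for $R\le1/\varepsilon$,

$$\mathbb E\|\rho-f_R\|^2\lesssim R^{-2t}+\varepsilon',\qquad\operatorname{cost}(f_R)\lessapprox R^{1+2\theta}\varepsilon^{-\max\{1,\theta\}}. \tag{12}$$

With $t=s$ this holds on all of $\mathcal F_s$.

**Theorem 2.** *For every $\theta>0$ there is a reliable standard algorithm with cost $\lessapprox\varepsilon^{-\kappa(s)}$.*

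*Proof.* Return $f_R$ with $R=\lceil(\varepsilon')^{-1/(2s)}\rceil$. Apply (12), (6) and Markov's inequality. □

### 4.2. Stopping rules based on standard sampling

From now on $\theta<1$. By (6), we can fix a power of two $R\sim\varepsilon^{-1/(2s)}$ and a number $\tau\sim R^{-s-1/2}$ such that

$$f\in\mathcal K,\quad|\mu(\rho-f)|\le\tau\quad\Longrightarrow\quad D_{\rm KL}(\rho\|f)\le\varepsilon. \tag{13}$$

The symbols $\Phi$, $\mu$ and $r_\ell$ now refer to this $R$.

A *test* receives a vector $m$ and draws fresh samples. It must reject if $|\mu(\rho)-m|>\tau$ and accept if $|\mu(\rho)-m|\le\tau\Lambda^{-4}$. In both cases its error probability must be at most $\Lambda^{-2}$, for every problem in $\mathcal F_s$.

**Lemma 6.** *Suppose a test has cost at most $T$. Then there is a reliable algorithm, independent of $t$ and $B'$, whose cost on $\mathcal F_{s,t}$ is $\lessapprox\varepsilon^{-\kappa(\min\{t,2s\})}+T$ with probability at least $1-p$. It is standard if the test is.*

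*Proof.* Compute $f_{R'}$ for $R'=1,2,4,\dots$, up to the first $R'\ge(\varepsilon')^{-1/(2s)}$, and test $m=\mu(f_{R'})$ each time. Stop at the first accepted candidate and return it. If none is accepted, return the last one.

There are $O(\Lambda)$ rounds. By (13), an inaccurate candidate is accepted with probability $O(1/\Lambda)$. The last candidate is inaccurate with probability $O(\Lambda^{-9})$. So the algorithm is reliable.

For the cost we may assume $t\le2s$. At the first $R'\ge(\varepsilon')^{-1/(2t)}$, estimates (5) and (12) give $\mathbb E|\mu(\rho-f_{R'})|^2\lesssim\tau^2\Lambda^{-9}$. Hence the algorithm stops by this round with probability $1-O(1/\Lambda)$. The cost bound follows from (12). □

For both tests below, let $L\lesssim\Lambda$ be the first level with $r_L\le\tau\Lambda^{-4}$, and put $b:=\mathbb E\Phi(X_L)-m$. By Lemma 5 it suffices to

$$\text{reject if }|b|\ge\tau/2,\qquad\text{accept if }|b|\lesssim\tau\Lambda^{-4}. \tag{14}$$

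**Theorem 3.** *If $\theta<1$, then $\mathcal C^{\rm st}(\varepsilon,t)\lessapprox\varepsilon^{-\max\{\kappa(t),\chi^{\rm st}\}}$ for every $t\ge s$. The algorithm does not depend on $t$ or $B'$.*

*Proof.* Take two independent copies $y,y'$ of $\tilde\mu-m$, with

$$M_\ell=\big\lceil\Lambda^4\tau^{-2}\min\{r_\ell^2,r_\ell R^{-1/2}\}\big\rceil.$$

Accept if $\langle y,y'\rangle\le\tau^2/8$. By Lemma 5, Lemma 2 applies with $\sigma^2\lesssim\tau^2\Lambda^{-3}$. Chebyshev's inequality gives (14) with error probability $O(\Lambda^{-3})$.

On $(0,1]$, the function $r^{-2\theta}\min\{r^2,rR^{-1/2}\}$ is largest at $r=1$ or at $r=R^{-1/2}$. Including the rounding of $M_\ell$, the cost is therefore

$$\lessapprox R^{2\theta}\big(R^{2s+\max\{1/2,\theta\}}+\tau^{-2\theta}\big)\lesssim\varepsilon^{-\chi^{\rm st}}.$$

Apply Lemma 6 and note that $\kappa(2s)\le\chi^{\rm st}$. □

### 4.3. Stopping rules based on selective refinement

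The second test examines a random collection of blocks of cells and mainly refines samples near them. A block that looks suspicious, because of either a true discrepancy or large discretization errors, is examined again with more refinement.

For $k\in\{1,2,4,\dots,R\}$, let $j_k$ be the largest power of two not exceeding $k^{\max\{1-2\theta,0\}}$. Put

$$w_k:=j_k/k\sim k^{-\min\{1,2\theta\}},\qquad\eta_k^2:=w_k\tau^2/32.$$

Let $\mathcal A_k$ be the partition of $I$ into blocks of $j_k$ consecutive cells. Blocks with different $k$ are regarded as different. A subscript $A$ restricts a vector to the cells of $A$. We call $A\in\mathcal A_k$ *heavy* if $|b_A|\ge2\eta_k$, and *quiet* if $|b_A|\le\eta_k/\Lambda$.

**Lemma 7.** *If $|b|\ge\tau/2$, then $\sum_kw_k\,\#\{A\in\mathcal A_k\text{ heavy}\}\ge\frac12$.*

*Proof.* Denote the sum by $S$. Since $w_1=1$, we may assume that no block of $\mathcal A_1$ is heavy. The partitions are nested, and a block of $\mathcal A_{2k}$ has $j_{2k}/j_k$ children in $\mathcal A_k$. Every cell lies in a non-heavy block of $\mathcal A_R$ or in a non-heavy child of a heavy block.

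There are $1/w_R$ blocks in $\mathcal A_R$, so those of the first kind contribute at most $\tau^2/8$ to $|b|^2$. The non-heavy children of one block of $\mathcal A_{2k}$ contribute at most $(j_{2k}/j_k)w_k\tau^2/8=w_{2k}\tau^2/4$. Hence $\tau^2/4\le\tau^2/8+S\tau^2/4$. □

Put $Y:=X_L$ and $\Delta_\ell:=R|Y-X_\ell|$. Then $\mathbb E\Delta_\ell^2\le4r_\ell^2$ for $\ell\le L$. Since $\rho$ is bounded, Chebyshev's inequality gives $\mathbb P(Y\in I_i)\lesssim R^{-1}+r_L^2\lesssim R^{-1}$. We measure the discretization error in a block by

$$\nu_i:=\sum_{\ell<L}r_\ell^{-2}\,\mathbb E\big[\Delta_\ell^2(1_{I_i}(Y)+1_{I_i}(X_\ell))\big],\qquad\nu(A):=\sum_{I_i\subset A}\nu_i.$$

These numbers are unknown to the algorithm, but $\sum_i\nu_i\lesssim\Lambda$. We call $A\in\mathcal A_k$ *regular* if $\nu(A)\le\Lambda^6w_k$.

We now define a *probe* with parameters $k$ and $\omega\ge1$, omitting the index $k$. Let $\alpha=1$ if $\theta\le\frac12$, and $\alpha=2$ otherwise. In the second case $j=1$. Put

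$$n:=\Big\lceil\frac{\Lambda^4\sqrt j}{R\eta^2}\Big\rceil,\qquad\pi_*:=\frac{\Lambda^3}{n\eta}\le1,\qquad\Omega:=\frac{\Lambda^7}{n\tau^2},$$

$$g(u):=\max\Big\{\min\{1,\sqrt\omega/u\}^\alpha,\ \min\{\pi_*,\Omega/u^2\}\Big\}. \tag{15}$$

The first term of $g$ controls the variance. The second guards against the rare errors of Section 3.1.

Attach to each sample an independent variable $U$, uniform on $[0,1]$. For a block $A$ put $d(x,A):=1+R\operatorname{dist}(x,A)$ and

$$\pi_\ell:=g\big(d(X_\ell,A)/r_\ell\big),\qquad\Pi_\ell:=\min\{1,\pi_1,\dots,\pi_\ell\},\qquad W_\ell:=1_{\{U\le\Pi_\ell\}}/\Pi_\ell,$$

$$Z:=\Phi_A(X_1)+\sum_{\ell=1}^{L-1}W_\ell\,\big(\Phi_A(X_{\ell+1})-\Phi_A(X_\ell)\big).$$

In particular $\Pi_0=W_0=1$. The value $X_{\ell+1}$ is needed only if $U\le\Pi_\ell$, and this can be decided from the coarser values.

Let $y$ be the average of $Z-m_A$ over $n$ samples, and let $y'$ be an independent copy. The probe *flags* $A$ if

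$$|y|_\infty>\eta\qquad\text{or}\qquad|\langle y,y'\rangle|>\eta^2.$$

When several blocks of $\mathcal A_k$ are probed together, they share the samples and the variables $U$.

**Lemma 8.** *Let $A$ be regular.*

*(a) If $A$ is quiet and $\nu(A)\le\omega j/R$, it is flagged with probability $O(1/\Lambda)$.*

*(b) If $A$ is heavy, it is flagged with probability at least $p_0:=200^{-2}$, for every $\omega\ge1$.*

*Proof.* We bound the variance, split off a bounded part of $Z$, and then prove the two claims.

*Step 1.* Put $D_\ell:=\Phi_A(Y)-\Phi_A(X_\ell)$. Summation by parts gives

$$Z=\Phi_A(Y)+\sum_{\ell=1}^{L-1}(W_\ell-W_{\ell-1})D_\ell.$$

Given all levels of the sample, $W_\ell$ has mean one, and $W_\ell W_{\ell'}$ has mean $1/\Pi_\ell$ for $\ell\le\ell'$. The increments of $W$ are thus conditionally centred and orthogonal. In particular $\mathbb Ey=b_A$.

The $\ell$-th increment has conditional second moment $1/\Pi_\ell-1/\Pi_{\ell-1}$. This vanishes unless $\Pi_\ell=\pi_\ell<1$, and so it is at most $\big(d(X_\ell,A)/(\sqrt\omega\,r_\ell)\big)^\alpha$. Since $D_\ell$ involves at most two cells, $\operatorname{Var}\langle z,y\rangle\le\sum_i|z_i|^2S_i$ with

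$$nS_i\lesssim\frac1R+\sum_{\ell<L}\mathbb E\Big[|D_{\ell,i}|^2\Big(\frac{d(X_\ell,A)}{\sqrt\omega\,r_\ell}\Big)^\alpha\Big].$$

We have $d(X_\ell,A)\le1+\Delta_\ell$ if $Y\in A$, and $d(X_\ell,A)=1$ if $X_\ell\in A$. Therefore (4) yields, for $I_i\subset A$,

$$|D_{\ell,i}|\,d(X_\ell,A)\lesssim\Delta_\ell1_{I_i}(Y)+\min\{1,\Delta_\ell\}1_{I_i}(X_\ell). \tag{16}$$

For $\alpha=2$ this gives $nS_i\lesssim R^{-1}+\nu_i/\omega$. For $\alpha=1$, the bound $|D_{\ell,i}|\lesssim1$, Lemma 1 and the Cauchy-Schwarz inequality in $\ell$ give $nS_i\lesssim R^{-1}+\sqrt{\Lambda\nu_i/(\omega R)}$. Recalling that $j=1$ when $\alpha=2$, we obtain in both cases

$$\nu(A)\le\frac{\omega j}R\quad\Longrightarrow\quad\Big(\sum_{I_i\subset A}S_i^2\Big)^{1/2}\lesssim\frac{\sqrt{\Lambda j}}{nR}\le\eta^2\Lambda^{-3}. \tag{17}$$

*Step 2.* For the analysis only, define $W^\flat$, $Z^\flat$ and $y^\flat$ from the same samples, with $g$ replaced by $\max\{g,\pi_*\}$. Step 1 applies to them too. Moreover,

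$$|\langle z,Z^\flat\rangle|/n\lesssim\frac{L}{n\pi_*}\lesssim\eta\Lambda^{-2}\qquad\text{for }|z|_\infty\le1. \tag{18}$$

Let $W_\ell^\circ$ be the weight formed with $\min\{\Pi_\ell,\pi_*\}$ in place of $\Pi_\ell$. Then $W_\ell-W_\ell^\flat=W_\ell^\circ-W_0^\circ$, and hence

$$Z-Z^\flat=\sum_{\ell=1}^{L-1}(W^\circ_\ell-W^\circ_{\ell-1})D_\ell.$$

These increments are again conditionally centred and orthogonal. The $\ell$-th one vanishes unless $\Pi_\ell=\pi_\ell<\pi_*$. In that case its conditional second moment is at most $1/\pi_\ell\le d(X_\ell,A)^2/(\Omega r_\ell^2)$, by (15). Now $D_\ell$ has at most $2q$ nonzero entries. So (16) and the regularity of $A$ give, for $|z|_\infty\le1$,

$$\mathbb E|y-y^\flat|^2+\mathbb E\langle z,y-y^\flat\rangle^2\lesssim\frac{\nu(A)}{n\Omega}\lesssim\frac{\eta^2}\Lambda. \tag{19}$$

*Step 3.* Assume the hypotheses of (a). Bernstein's inequality with (17) and (18) gives

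$$\mathbb P(|y^\flat-b_A|_\infty>\eta/3)\le2qR\,e^{-c'\Lambda^2}$$

for some $c'>0$. With (19) and $|b_A|\le\eta/\Lambda$, it follows that $\mathbb P(|y|_\infty>\eta)\lesssim1/\Lambda$. Lemma 2 and (17) give the same bound for $\mathbb P(|\langle y,y'\rangle|>\eta^2)$. This proves (a).

*Step 4.* We claim that, whenever $|z|_\infty\le1$ and $v:=|\langle z,b_A\rangle|\ge\eta$,

$$\mathbb P\big(|\langle z,y\rangle|\ge\tfrac23v\big)\ge\tfrac1{200}. \tag{20}$$

Let $\zeta:=\langle z,y^\flat\rangle$ and $V:=\operatorname{Var}\zeta$. By (18), $\zeta-\mathbb E\zeta$ is a sum of independent centred terms bounded by $v$. Hence

$$\mathbb E\zeta^4\le8(v^4+3V^2+v^2V)\le24(\mathbb E\zeta^2)^2.$$

Since $\mathbb E\zeta^2\ge v^2$, the Paley-Zygmund inequality gives $\mathbb P(|\zeta|\ge\frac34v)\ge(\frac7{16})^2/24>\frac1{128}$. By (19), $|\langle z,y-y^\flat\rangle|>\eta/12$ has probability $O(1/\Lambda)$. This proves (20).

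Now let $A$ be heavy. Taking $z=b_A/|b_A|$ in (20) shows that $|\langle y,b_A\rangle|\ge\frac83\eta^2$ with probability at least $\frac1{200}$. Condition on such a $y$. If $|y|_\infty>\eta$, the block is flagged. Otherwise apply (20) to $y'$ with $z=y/\eta$. With probability at least $\frac1{200}$ we get $|\langle y,y'\rangle|\ge\frac{16}9\eta^2$. This proves (b). □

The next lemma shows that a large $\omega$ is affordable if it is used on a correspondingly small fraction of the blocks.

**Lemma 9.** *Let $\mathcal N\subset\mathcal A_k$ be deterministic, with $\#\mathcal N\lesssim\Lambda R/(\omega j)$. Select each of its blocks with probability $\min\{1,\Lambda w\}$, independently of the samples. The expected cost of probing the selected blocks together is $\lessapprox\varepsilon^{-\chi}$, uniformly in $k$ and $\omega\ge1$.*

*Proof.* For $u>0$ define

$$G_u(x,A):=\min\{1,u/d(x,A)\}^\alpha,\qquad H(u):=\begin{cases}u^\alpha,&u\le1,\\1+u/j,&u>1.\end{cases}$$

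Sum over the blocks in order of distance, and recall that $Y$ falls in each block with probability $\lesssim j/R$. This gives

$$\sum_{A\in\mathcal A_k}G_u(x,A)\lesssim\Lambda H(u),\qquad\mathbb EG_u(Y,A)\lesssim\frac jR\Lambda H(u). \tag{21}$$

Put $u:=\sqrt\omega\,r_\ell$ and $u':=\sqrt{\Omega/\pi_*}\,r_\ell$. Since $\alpha\le2$, (15) implies

$$\pi_\ell\le G_u(X_\ell,A)+\pi_*G_{u'}(X_\ell,A).$$

If $\Delta_\ell\le u$, then $G_u(X_\ell,A)\le4G_u(Y,A)$. The event $\Delta_\ell>u$ has probability at most $4/\omega$. Using the second bound of (21) in the first case and the first bound in the second, we find

$$\sum_{A\in\mathcal N}\mathbb EG_u(X_\ell,A)\lesssim\Lambda^2H(u)/\omega.$$

Because $U$ is shared, level $\ell+1$ is evaluated only if $U$ is at most the largest $\pi_\ell$ of a selected block. The probability of this is

$$\lessapprox\min\{1,wH(u)/\omega\}+\pi_*\min\{1,wH(u')\}. \tag{22}$$

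We next show that, for all $u>0$ and $\omega\ge1$,

$$\min\{1,wH(u)/\omega\}\lesssim w\,(u^2/\omega)^\theta. \tag{23}$$

Indeed, $\min\{1,u^\alpha\}/\omega\le u^{2\theta}\omega^{-\theta}$, because $\alpha\ge2\theta$ and $\theta<1$. For $u>1$ there is the further term $\min\{1,u/(k\omega)\}$. With $\vartheta:=\min\{1,2\theta\}\ge\theta$, it is at most $(u/(k\omega))^\vartheta\lesssim wu^{2\theta}\omega^{-\theta}$.

Apply (23) to both terms of (22), with $\omega=1$ in the second. The probability of evaluating level $\ell+1$ is then $\lessapprox wr_\ell^{2\theta}(1+\pi_*^{1-\theta}\Omega^\theta)$. This level costs $\lesssim(R/r_\ell)^{2\theta}$, and level one costs $\lesssim1\lesssim wR^{2\theta}$. Summing over levels and samples, the expected cost is

$$\lessapprox R^{2\theta}nw\big(1+\pi_*^{1-\theta}\Omega^\theta\big)\lessapprox R^{2\theta}\Big(\frac{\sqrt j}{R\tau^2}+\frac{w^{(1+\theta)/2}}{\tau^{1+\theta}}\Big).$$

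Since $k\le R$ and $w\le1$, the right side is

$$\lesssim R^{2s+1/2+\theta}+R^{2s+2\theta}+R^{2\theta+(s+1/2)(1+\theta)}\sim\varepsilon^{-\chi}.\qquad\square$$

**Theorem 4.** *If $\theta<1$, then $\mathcal C(\varepsilon,t)\lessapprox\varepsilon^{-\max\{\kappa(t),\chi\}}$ for every $t\ge s$. The algorithm does not depend on $t$ or $B'$.*

*Proof.* By Lemma 6 and $\kappa(2s)\le\chi$, it suffices to construct a test of cost $\lessapprox\varepsilon^{-\chi}$. For each $k$ proceed as follows.

1. Select each block of $\mathcal A_k$ independently with probability $\min\{1,\Lambda w_k\}$. Declare the selected blocks active.
2. Let $\omega$ run through $1,2,4,\dots$ up to the first value $\ge\Lambda^6R$. At each stage perform $\lceil\Lambda^2\rceil$ independent probes of the active blocks. Deactivate each block that is flagged in less than a fraction $p_0/2$ of them.

Reject if, for some $k$, a block is still active at the end. Also stop and reject if the cost is about to exceed a cap $T_0$, specified below. Otherwise accept.

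We first analyse the test without the cap. The probability that an irregular block is selected is at most

$$\sum_k\sum_{A\in\mathcal A_k}\Lambda w_k\frac{\nu(A)}{\Lambda^6w_k}\lesssim\Lambda^{-3}.$$

By Lemma 8, Hoeffding's inequality and a union bound, the following two statements hold at all stages, outside an event of probability $O(\Lambda^{-3})$:

- no regular heavy block is deactivated;
- every active regular quiet block with $\nu(A)\le\omega j_k/R$ is deactivated.

Suppose $|b|\ge\tau/2$. By Lemma 7, a heavy block is selected with probability at least $1-e^{-\Lambda/2}$. So the test rejects with probability $1-O(\Lambda^{-3})$. The cap can only increase this probability.

Suppose $|b|\lesssim\tau\Lambda^{-4}$. The probability that some selected block is not quiet is at most

$$\sum_k\sum_{A\in\mathcal A_k}\Lambda w_k\frac{\Lambda^2|b_A|^2}{\eta_k^2}\lesssim\Lambda^{-4}.$$

At the last stage every regular block satisfies $\nu(A)\le\omega j_k/R$. Hence, outside the exceptional events, all blocks are deactivated.

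Outside these events, a block active at stage $\omega\ge2$ has survived stage $\omega/2$. It therefore belongs to

$$\mathcal N_\omega:=\{A\in\mathcal A_k:\ \nu(A)>\omega j_k/(2R)\}.$$

Put $\mathcal N_1:=\mathcal A_k$. These sets are deterministic, and $\#\mathcal N_\omega\lesssim\Lambda R/(\omega j_k)$. The cost is then at most that of probing all selected blocks of $\mathcal N_\omega$ at every stage. There are $O(\Lambda^4)$ probes in total. By Lemma 9, the expectation of this larger cost is at most some $T_1\lessapprox\varepsilon^{-\chi}$, uniformly over $\mathcal F_s$.

Take $T_0:=\Lambda^3T_1$. By Markov's inequality, the cap adds at most $\Lambda^{-3}$ to the error probability. This establishes (14). □

**Remark 1.** The algorithms can return a Maximum Entropy density without further sampling. Let $f\in\mathcal K$ be an accurate output. Let $f^{\rm ME}$ be the Maximum Entropy density with the same Legendre moments as $f$ up to degree $\lceil\varepsilon^{-1/(2s)}\rceil$. Since $\ln f$ is bounded in $H^s(I)$, [5, Theorem 1] gives $D_{\rm KL}(f\|f^{\rm ME})\lesssim\varepsilon$. With $v:=\ln(f^{\rm ME}/f)$, this divergence equals $\int f(e^v-1-v)$, and

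$$D_{\rm KL}(\rho\|f^{\rm ME})=D_{\rm KL}(\rho\|f)+D_{\rm KL}(f\|f^{\rm ME})-\int_I(\rho-f)v.$$

As $\rho$ and $f$ are bounded, $|(\rho-f)v|\lesssim(\rho-f)^2+(e^v-1-v)$ and $\|\rho-f\|^2\lesssim D_{\rm KL}(\rho\|f)$. Hence $D_{\rm KL}(\rho\|f^{\rm ME})\lesssim\varepsilon$, and it suffices to reduce the tolerance by a constant factor.

## 5. Conclusions and discussion

Theorems 1–4 together give the following result.

**Corollary 1.** *In the model of Section 2.1, let $1<s\le t$. Up to powers of $|\ln\varepsilon|$:*

- *if $\beta\le\gamma$, both $\mathcal C(\varepsilon,t)$ and $\mathcal C^{\rm st}(\varepsilon,t)$ are of order $\varepsilon^{-\kappa(s)}$;*
- *if $\beta>\gamma$, they are of order $\varepsilon^{-\max\{\kappa(t),\chi\}}$ and $\varepsilon^{-\max\{\kappa(t),\chi^{\rm st}\}}$, respectively.*

For $\beta>\gamma$, a reliable standard method can therefore match the exponent for known smoothness exactly when

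$$t\le\frac{1+2\theta}{2\theta+\max\{\frac12,\theta\}}\,s.$$

This range shrinks from $[s,2s]$ to a point as $\theta$ increases from $0$ to $1$. Selective refinement enlarges it for every $0<\theta<1$. It restores the whole range $[s,2s]$ when $\theta\le\frac12$ and $s\ge\frac32$.

Lemmas 3 and 4 bound the cost at the uniform density. Hence no rule that is reliable on $\mathcal F_s$ can recover the exponent $\max\{1,\theta\}$ of [5] on analytic log-densities. Table 1 gives an example.

| Method | $\beta=2\gamma$ | $\beta=\gamma$ |
|---|---|---|
| Bound of [5, Theorem 5], tuned to $s=2$, $\delta=5$ | $5/2$ | $5/2$ |
| Fixed number of local moments (Theorem 2) | $3/2$ | $7/4$ |
| Best reliable standard algorithm | $11/8$ | $7/4$ |
| Best reliable algorithm | $5/4$ | $7/4$ |
| Analyticity known in advance [5, Theorem 5] | $1$ | $1$ |

Table 1: Cost exponents for analytic log-densities. All rows but the last guarantee the tolerance for $s=2$.

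The lower bounds apply to every rule for choosing the number of moments in the method of [5]. The upper bounds use local moments, and we do not claim that the Legendre estimator of [5] attains them. The logarithmic factors have not been optimized. The results concern hierarchies about which only a mean square error bound is known. Further information, such as a faster weak rate, may exclude the examples of Section 3 and lead to other exponents.
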